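\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Explicit sampling points for sparse Fourier recovery and for\\
the approximation of Barron functions by ReLU networks}
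\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trigonometric polynomial with $m$ significant coefficients can be recovered stably from $m$ random
function values, up to logarithmic factors. The known explicit point sets need about $m^2$ values.
We remove this quadratic bottleneck. For every $\alpha>0$ we construct
$\mathcal O_\alpha(m^{1+\alpha}(d\log N)^9)$ explicit points which allow stable recovery of
$d$-variate polynomials of degree $N$, with the $\ell_2/\ell_1$ error bound of compressed sensing.
We obtain the same for explicit rows of the discrete Fourier matrix of any order, and we give
deterministic recovery algorithms whose cost is almost linear in $m$.
As an application, we show that functions from the Barron classes $\BB^s([0,1]^d)$, $s>0$, can be
approximated in $L_p$, $p\ge2$, by ReLU networks which are computed from $n$ explicit function values with
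$\mathcal O(n)$ operations. The error is $\mathcal O(n^{-1/p-s/d+\alpha})$, which is optimal up to $\alpha$.
For $p<\infty$, an error $\eps$ can be reached with total cost $d^{\mathcal O(1)}\eps^{-p-\alpha}$.

\medskip
{\em MSC2020 Math Subject Classifications:} 94A20, 65T40, 41A25, 68T07, 68W25.
\end{abstract}

\section{Introduction}

Schneider, Ullrich, and Vyb\'\i ral \cite{SUV} asked how well Barron functions can be approximated by
artificial neural networks (ANNs) with the ReLU activation function when only function values are available.
We write $e(x):=\exp(2\pi ix)$ and $e_k(x):=e(k\cdot x)$. For $s>0$, the Barron class $\BB^s([0,1]^d)$, which goes back
to \cite{Barron}, consists of the functions $f=\sum_{k\in\Z^d}c_ke_k$ with
\[
\|f\|_{\BB^s}:=|c_0|+\sum_{k\ne0}\|k\|_2^s\,|c_k|<\infty .
\]
For $0<s<1$ and $2\le p<\infty$, it is shown in \cite[Section~5]{SUV} that
$Cd\,\eps^{-p}\log^3(1/\eps)$ random points suffice, with high probability, to find an ANN with $L_p$-error
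$\eps\|f\|_{\BB^s}$. For fixed $d$, Voigtlaender \cite{V} proved (for the non-periodic classes) that the best
error achievable with $n$ function values is $n^{-1/p-s/d}$, up to logarithmic factors.

Neither result is constructive. The points are random, and no efficient way to certify them is known.
Moreover, the reconstruction solves a convex problem with one unknown for each candidate frequency.
Both features come from compressed sensing. Let $\cT_N^d$ be the space of trigonometric polynomials
$f=\sum_{\|k\|_\infty\le N}c_ke_k$, and put $\|f\|_\cA:=\sum_k|c_k|$. What one needs from a set $X$ of sampling points is the
inequality
\begin{equation}\label{eq:intro}
\|f\|_2\;\le\;\frac{\|f\|_\cA}{\sqrt m}+\kappa\,\max_{x\in X}|f(x)|,\qquad f\in\cT_N^d,
\end{equation}
with a moderate $\kappa$. It implies that every $f\in\cT_N^d$ can be recovered stably from its values on $X$ with $L_2$-error
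$\mathcal O(\sigma_m(f)/\sqrt m)$. Here, $\sigma_m(f)$ is the sum of all $|c_k|$ except for the $m$ largest ones.

Random sets satisfy \eqref{eq:intro} as soon as $\#X$ exceeds $m\,d\log N$ by logarithmic factors, see
\cite{CT,RV,HR,BIK}. To write down such a set is a long-standing problem. The standard approach is to bound the
averages of $e_k$ over $X$ by some $\mu$, for all non-zero differences $k$ of two frequencies. This gives
$\|f\|_2\le\sqrt\mu\,\|f\|_\cA$ if $f$ vanishes on $X$. But $\mu$ is at least of the order $(\#X)^{-1/2}$ if there are at least
$2\#X$ frequencies, and so one needs $\#X\gtrsim m^2$. This is the \emph{quadratic bottleneck} of \cite{FR}. To our knowledge, it affects all previous
explicit constructions for general trigonometric polynomials, see \cite{Iwen10,Iwen13,LN}. For the Barron classes in high
dimensions, it replaces the rate $n^{-1/2}$ by $n^{-1/4}$.

\medskip

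Our first aim is to remove this bottleneck. In Section~\ref{sec:points} we construct, for every $\alpha>0$,
explicit sets with
\[
\#X\le C_\alpha\,m^{1+\alpha}\,\bigl(d\log(2N+1)\bigr)^9
\]
which satisfy \eqref{eq:intro} with a logarithmic $\kappa$, see Theorem~\ref{thm:points}. The same holds for explicit
rows of the discrete Fourier matrix of any order, prime or not.

The main ingredient is a small explicit family of moduli $M\le Ct^{1+\alpha}$ such that \emph{every} set of $t$ integers of bounded size
occupies at least $ct$ residue classes modulo one of them. We obtain it by applying ideas from the theory of randomness
extractors \cite{NW,Tre,RRV,TUZ} to residues modulo small primes. To get a polynomial dependence on $d\log N$ we have to
iterate the reduction, which destroys the group structure. We show that piecewise linear interpolation is an adequate
substitute. Finally, we treat each scale $1\le t\lesssim m$ separately, as in \cite{GSTV}. The moduli separate the $t$ largest
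coefficients, and about $\sqrt{m/t}$ further primes of size about $\sqrt{m/t}$, used as in \cite{Iwen10}, suppress the
remaining ones. Every scale then costs about $t\cdot m/t=m$ points.

\medskip

In Section~\ref{sec:fast} we give deterministic recovery algorithms for these points, whose cost depends on $m$
like $m^{1+\alpha}$. Cheraghchi and Indyk \cite{CI} achieved this for the Walsh system and errors in $\ell_1$. For the trigonometric system,
the stable deterministic algorithms known to us are quadratic in $m$.

In Section~\ref{sec:ANN} we return to the Barron classes, now for all $s>0$. We compute an ANN with
almost optimal error from $n$ explicit function values in linear time. We also show that the total cost
can be made polynomial in $d$, with the exponent of $1/\eps$ from \cite{SUV} up to $\alpha$.
Section~\ref{sec:discussion} contains a comparison with the literature and describes what remains open.

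\medskip

Logarithms are taken to the base $2$. For a vector $c$, we denote by $\|c\|_{(t)}$ the sum of the $t$ largest numbers $|c_k|$.
The symbol $\E$ stands for the average over a finite family, in which repetitions are allowed. By an \emph{operation} we mean
an arithmetic operation, a comparison, or an evaluation of the square root or the exponential function.
Division with remainder is used only for integers with $\mathcal O_\alpha(d\log(2N)+\log m)$ bits. We use that a discrete
Fourier transform of any length $M$ costs $\mathcal O(M\log 2M)$ operations.

\section{Explicit sampling points}\label{sec:points}

In this section and the next one, $0<\alpha\le1$ is fixed, and $C$ denotes constants which depend only on $\alpha$.
We start with the combinatorial part of the construction.

\subsection{Families of moduli}

In the following lemma, the words are a weak design in the sense of \cite{RRV}. The idea to output the
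tables of the Nisan--Wigderson argument \cite{NW,Tre} is taken from \cite{TUZ}.

\begin{lem}\label{lem:moduli}
Let $\ell,a,r\in\N$ and let $\mu\ge1$ be a real number with $2^\ell\ge4\mu$. There is a family of $r2^{a\ell}$ positive
integers $M$ with
\[
\log M\le r\,(1+1/a)^\ell\,(\ell+\log2\ell)
\]
such that every non-empty set $S\subset\Z$ of diameter less than $2^\mu$ satisfies
\begin{equation}\label{eq:moduli}
\E_M\,\#(S\bmod M)\;\ge\;\frac{\#S}{2}\left(1-\frac{\log\#S}{r\,(\ell-\log2\mu)}\right).
\end{equation}
The family can be listed with $(r2^{a\ell})^{\mathcal O(1)}$ operations.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\cP$ be the set of the first $2^\ell$ primes, indexed by $\{0,1\}^\ell$. They are bounded by
$2\ell2^\ell$. A non-zero difference of two elements of $S$ has fewer than $\mu$ prime divisors. Hence, two distinct
elements of $S$ are congruent modulo at most a fraction $\delta:=\mu2^{-\ell}\le1/4$ of the primes in $\cP$.

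For words $\omega,\omega'\in\{1,\dots,a\}^\ell$, let $\ag(\omega,\omega')$ be the number of positions at which they agree.
Since $\E_\omega2^{\ag(\omega,\omega')}=(1+1/a)^\ell$, we can find $\omega_1,\dots,\omega_r$ one after another by exhaustive search,
such that
\[
\sum_{j<i}2^{\ag(\omega_i,\omega_j)}\le(i-1)(1+1/a)^\ell,\qquad 1\le i\le r.
\]
For a matrix $y\in\{0,1\}^{\ell\times a}$, let $p_i(y)\in\cP$ be the prime with the index
$(y_{1,\omega_i(1)},\dots,y_{\ell,\omega_i(\ell)})$. Let $T_i(y)$ be the set of all primes $p_j(y')$, where $j<i$ and where
$y'$ agrees with $y$ outside the $\ell$ entries read by $p_i$. For fixed $j$, there are $2^{\ag(\omega_i,\omega_j)}$ such primes.
Our family consists of the numbers
\[
M(i,y):=\text{the product of the primes in }T_i(y)\cup\{p_i(y)\}.
\]
Each of them has at most $r(1+1/a)^\ell$ prime factors, which gives the bound on $\log M$.

We note two properties. First, $T_i(y)$ contains $p_1(y),\dots,p_{i-1}(y)$. Second, $T_i(y)$ does not depend on the entries
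read by $p_i$. So, for uniformly distributed $y$, the prime $p_i(y)$ is uniform on $\cP$ and independent of $T_i(y)$.

\emph{Step 2.} For $T\subset\cP$ and $k\in S$, let $\nu_T(k)$ be the number of elements of $S$ which are congruent to $k$
modulo all primes in $T$. By Step~1,
\begin{equation}\label{eq:split}
\E_{p\in\cP}\,\nu_{T\cup\{p\}}(k)\le1+\delta\,\nu_T(k).
\end{equation}
Let $Z$ be uniformly distributed on $S$. The Shannon entropy of $Z\bmod p$, given the residues of $Z$ modulo the primes in $T$,
equals $\E_Z\log\bigl(\nu_T(Z)/\nu_{T\cup\{p\}}(Z)\bigr)$. We apply the chain rule to the residues of $Z$ modulo
$p_1(y),\dots,p_r(y)$. Since further conditioning does not increase the entropy, the first property gives
\[
\log\#S\;\ge\;\sum_{i=1}^r\E_Z\log\frac{\nu_{T_i(y)}(Z)}{\nu_{T_i(y)\cup\{p_i(y)\}}(Z)}\qquad\text{for every }y.
\]
All these logarithms are non-negative. If $\nu_T(k)>1/\delta$, then \eqref{eq:split} and Jensen's inequality show that
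$\E_p\log(\nu_T(k)/\nu_{T\cup\{p\}}(k))\ge\log\frac1{2\delta}=\ell-\log2\mu$. We average over $y$, use the second property,
and obtain
\begin{equation}\label{eq:large}
\mathbb P_{i,y,Z}\bigl(\nu_{T_i(y)}(Z)>1/\delta\bigr)\le\frac{\log\#S}{r\,(\ell-\log2\mu)}.
\end{equation}

\emph{Step 3.} We have $\#(S\bmod M(i,y))=\sum_{k\in S}1/\nu_{T_i(y)\cup\{p_i(y)\}}(k)$. If $\nu_T(k)\le1/\delta$, then
\eqref{eq:split} and Jensen's inequality give $\E_p\,[1/\nu_{T\cup\{p\}}(k)]\ge1/2$. Together with the second property and \eqref{eq:large}, this
proves \eqref{eq:moduli}.
\end{proof}

One application of Lemma~\ref{lem:moduli} leads to families of size $\exp(C\log^2\mu)$. To get a polynomial size, we
reduce the length of the integers gradually, as in \cite{TUZ}. Let $[k]_M\in(-M/2,M/2]$ be the residue of $k$ modulo $M$.
A \emph{chain} of length $J$ is a tuple $h=(M_1,\dots,M_J)$ of positive integers. We put
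\[
M_h:=M_J\qquad\text{and}\qquad h(k):=\bigl[\cdots[[k]_{M_1}]_{M_2}\cdots\bigr]_{M_J},
\]
and we regard $h(k)$ as an element of $\Z_{M_h}:=\Z/M_h\Z$.

\begin{prop}\label{prop:chains}
There is $c_0=c_0(\alpha)\in(0,1]$ such that the following holds. For $t\in\N$ and $\lambda\ge4$, there is a family $\cH_t$ of chains of
a common length $J\le1+\frac32\log\log\lambda$ with
\[
\#\cH_t\le C\,t^{\alpha/3}\lambda^{11/2}\qquad\text{and}\qquad M_h\le C\,t^{1+\alpha/3}\quad(h\in\cH_t),
\]
such that every $S\subset\Z$ with $\#S\le t$ and diameter less than $2^\lambda$ satisfies
\begin{equation}\label{eq:chains}
\E_{h\in\cH_t}\,\#h(S)\ge c_0\,4^{1-J}\,\#S .
\end{equation}
The family can be listed with $Ct^{\alpha/3}\lambda^C$ operations.
\end{prop}

\begin{proof}
Put $r:=2\lceil\log2t\rceil$ and $\mu_*:=C_0r^{100}$, where $C_0$ is a large absolute constant. Let
$\mu_i:=\lambda^{(3/5)^i}$, and let $J\ge1$ be minimal with $\mu_{J-1}<\mu_*$. If $J\ge2$, then $\mu_{J-2}\ge4$, and therefore
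$(5/3)^{J-1}\le\log\lambda$. This gives the bound on $J$. We let $M_1,\dots,M_J$ run independently through the following families.

\emph{Step 1.} For $1\le i<J$, we take $M_i$ from Lemma~\ref{lem:moduli} with $\mu=\mu_{i-1}$, $\ell=\lceil\log4\mu\rceil$, $a=2$,
and $r$ as above. For sets with at most $t$ elements, the right-hand side of \eqref{eq:moduli} is at least $\#S/4$.
Since $\mu\ge C_0r^{100}$ and $\log(3/2)<0.585$, we have
\[
\log M_i\le2r\,(8\mu)^{0.585}\log(8\mu)\le\mu^{3/5}=\mu_i\qquad\text{and}\qquad r2^{2\ell}\le64r\mu^2\le\mu^{11/5}
\]
if $C_0$ is large enough. In particular, the set of residues modulo $M_i$ has diameter less than $2^{\mu_i}$, and we can continue. The number of
choices of $(M_1,\dots,M_{J-1})$ is at most $\prod_{i\ge0}\mu_i^{11/5}=\lambda^{11/2}$.

\emph{Step 2.} Let $0<\beta\le1/4$, and let $\ell$ be the smallest positive integer with $\beta\ell\ge\log4\mu_*$ and $\beta\ell\ge\log2\ell$.
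Then $\ell\le C_\beta\log\log4t$. We take $M_J$ from Lemma~\ref{lem:moduli} with this $\ell$, with $\mu=\mu_*$ and $a=\lceil\ell/\beta\rceil$,
and with $r$ replaced by
\[
r':=\left\lceil\frac{(1+\beta)\log2t}{(1-\beta)\,\ell}\right\rceil .
\]
The right-hand side of \eqref{eq:moduli} is now at least $\frac12\bigl(1-\frac1{1+\beta}\bigr)\#S\ge\frac\beta4\#S$. Moreover,
\[
\log M_J\le\exp(\beta)\,r'\,(1+\beta)\ell\le\exp(\beta)\,\frac{(1+\beta)^2}{1-\beta}\,\log2t+2\ell .
\]
The size of this family and the cost of listing it are at most $\exp(C_\beta(\log\log4t)^2)$. It remains to choose $\beta$ small in
terms of $\alpha$ and to put $c_0:=\beta/4$. We get \eqref{eq:chains} by applying \eqref{eq:moduli} $J$ times.
\end{proof}

\subsection{Piecewise linear interpolation}

The values of a univariate $f=\sum_kc_ke_k$ on the grid $M^{-1}\Z$ determine the sums of the $c_k$ over the residue classes modulo $M$.
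We need a similar statement for a chain, although $h$ is not a homomorphism.

Let $I_Mf$ be the piecewise linear interpolant of $f$ with nodes $M^{-1}\Z$. The Fourier transform of the hat function
$\max\{1-|x|,0\}$ is $\psi(\xi):=\bigl(\frac{\sin\pi\xi}{\pi\xi}\bigr)^2$, and so
\begin{equation}\label{eq:hat}
I_Me_k=\sum_{l\equiv k\ (\mathrm{mod}\ M)}\psi(l/M)\,e_l .
\end{equation}
These coefficients are non-negative, their sum is $I_Me_k(0)=1$, and the one with $l=[k]_M$ is at least $4/\pi^2$.
Thus, interpolation acts on the frequencies as a Markov kernel which sends $k$ to $[k]_M$ with probability at least $4/\pi^2$.

For a chain $h$, we put $I_h:=I_{M_{J-1}}\circ\dots\circ I_{M_1}$, which is the identity if $J=1$. Each value $I_hf(j/M_h)$ is a convex
combination of at most $2^{J-1}$ values of $f$. Let $X_h$ be the set of all points which occur for $0\le j<M_h$, so that
$\#X_h\le2^{J-1}M_h$. For a prime $q$ and an integer $b\ge0$, we define the \emph{table}
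\[
Y_{h,q,b}[f](u,v):=\frac1{M_hq}\sum_{j=0}^{M_h-1}\sum_{j'=0}^{q-1}
I_h\Bigl[f\Bigl(\cdot+\frac{j'}q+2^{-b}\Bigr)\Bigr]\Bigl(\frac j{M_h}\Bigr)\;e\Bigl(-\frac{uj}{M_h}-\frac{vj'}q\Bigr),
\]
where $u\in\Z_{M_h}$ and $v\in\Z_q$. It depends linearly on the values of $f$ on
\[
X_{h,q,b}:=X_h+q^{-1}\Z+2^{-b}\pmod1,
\]
and it makes sense for arbitrary data on this set. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\bigl\|Y_{h,q,b}[f]\bigr\|_2\le\max_{x\in X_{h,q,b}}|f(x)| .
\end{equation}

\begin{lem}\label{lem:table}
For every chain $h$ of length $J$, there are numbers $w_h(u,k)\ge0$ with
\[
\sum_{u\in\Z_{M_h}}w_h(u,k)=1\qquad\text{and}\qquad w_h(h(k),k)\ge(4/\pi^2)^{J-1},\qquad k\in\Z,
\]
such that every trigonometric polynomial $f=\sum_kc_ke_k$ satisfies
\begin{equation}\label{eq:table}
Y_{h,q,b}[f](u,v)=\sum_{k\equiv v\ (\mathrm{mod}\ q)}w_h(u,k)\,c_k\,e(k2^{-b}).
\end{equation}
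\end{lem}

\begin{proof}
By repeated use of \eqref{eq:hat}, the Fourier coefficients of $I_he_k$ are non-negative and their sum is one. Let $w_h(u,k)$ be the
sum of those whose index is congruent to $u$ modulo $M_h$. The lower bound follows by keeping only the term $l=[\,\cdot\,]_{M_i}$ in
each step. Since $I_he_k(j/M_h)=\sum_uw_h(u,k)\,e(uj/M_h)$, we get \eqref{eq:table} for $f=e_k$, and then for all $f$ by linearity.
\end{proof}

\subsection{The sampling inequality}

Let $d,N,m\in\N$ and put
\begin{equation}\label{eq:lambda}
\lambda:=2+\lceil d\log(2N+1)\rceil .
\end{equation}
We can now state our first main result.

\begin{thm}\label{thm:points}
Let $0<\alpha\le1$. There is a constant $C$, depending only on $\alpha$, and a deterministic algorithm which, given $d,N,m\in\N$,
uses $Cm^{1+\alpha}\lambda^C$ operations to list a set $X=X(d,N,m)\subset[0,1)^d$ of rational points with
\[
\#X\le C\,m^{1+\alpha}\lambda^9
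\]
such that
\begin{equation}\label{eq:main}
\|f\|_2\le\frac{\|f\|_\cA}{\sqrt m}+C\log^6(m\lambda)\,\max_{x\in X}|f(x)|\qquad\text{for all }f\in\cT_N^d .
\end{equation}
\end{thm}

It is enough to consider $d=1$. Indeed, let $D:=2N+1$. The substitution $f\mapsto f(x,Dx,\dots,D^{d-1}x)$ maps $\cT_N^d$ onto
$\cT^1_{(D^d-1)/2}$. It only relabels the coefficients, and it does not change $\lambda$.
So let $d=1$. All coefficient vectors are then indexed by $\{-N,\dots,N\}$, and $2N<2^\lambda$.

We put $\gamma:=c_0(\log\lambda)^{-5}$. Since $3\log\pi<5$, all chains from Proposition~\ref{prop:chains} satisfy
\begin{equation}\label{eq:gamma}
\gamma\le c_0\,4^{1-J}\,(4/\pi^2)^{J-1}.
\end{equation}
Let $K$ be the smallest power of two with
\begin{equation}\label{eq:K}
K\ge10^6\,\gamma^{-4}\,m\,\tau,\qquad\text{where }\tau:=\log2K .
\end{equation}
Then $K\le Cm\log(2m)\log^{21}\lambda$. We call the $\tau$ numbers $t=1,2,4,\dots,K$ the \emph{scales}. For each scale, let $\cQ_t$ be the set of the first
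$\lceil\lambda\sqrt{K/t}\rceil$ primes. For $k\ne l$ in $\{-N,\dots,N\}$, we have
\begin{equation}\label{eq:collide}
\mathbb P_{q\in\cQ_t}\bigl(k\equiv l\ (\mathrm{mod}\ q)\bigr)\le\sqrt{t/K}.
\end{equation}
Our point set is
\begin{equation}\label{eq:X}
X:=\bigcup_{t}\ \bigcup_{h\in\cH_t}\ \bigcup_{q\in\cQ_t}\ \bigcup_{b=0}^{\lambda}X_{h,q,b}.
\end{equation}
The shifts with $b\ge1$ will only be needed in Section~\ref{sec:fast}.

\begin{lem}\label{lem:seq}
Let $c$ be a coefficient vector, and put $\rho_h(u):=\max\{w_h(u,k)|c_k|\colon h(k)=u\}$, with $\max\emptyset:=0$.
For every scale $t$, there is $h\in\cH_t$ with
\begin{equation}\label{eq:maxima}
\|\rho_h\|_{(t)}\ge\gamma\,\|c\|_{(t)} .
\end{equation}
Moreover, with the maximum taken over all scales,
\begin{equation}\label{eq:weak}
\|c\|_2\le\sqrt\tau\,\max_t\frac{\|c\|_{(t)}}{\sqrt t}+\frac{\|c\|_1}{\sqrt K}.
\end{equation}
\end{lem}

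\begin{proof}
Let $S$ be the set of indices of the (at most) $t$ largest $|c_k|$, and let $S_\theta:=\{k\in S\colon|c_k|>\theta\}$. Then
\[
\sum_{u\in h(S)}\max\{|c_k|\colon k\in S,\ h(k)=u\}=\int_0^\infty\#h(S_\theta)\,d\theta .
\]
By \eqref{eq:chains}, the average of the right-hand side over $h$ is at least $c_04^{1-J}\|c\|_{(t)}$. Now \eqref{eq:maxima} follows
from Lemma~\ref{lem:table} and \eqref{eq:gamma}.

Let $c^*$ be the non-increasing rearrangement of $(|c_k|)$. We have $\sum_{t\le j<2t}(c_j^*)^2\le t(c_t^*)^2\le\|c\|_{(t)}^2/t$ and
$\sum_{j\ge2K}(c_j^*)^2\le c_{2K}^*\|c\|_1\le\|c\|_1^2/K$. This gives \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
\emph{Step 1.} We have $\sum_{q\in\cQ_t}q\le C\lambda^2(K/t)\log(\lambda K)$ and $2^{J-1}\le\log^{3/2}\lambda$. Therefore,
\begin{equation}\label{eq:count}
\#X\le\sum_{t,h,q,b}2^{J-1}M_h\,q\le C\lambda^{17/2}\log^{3/2}(\lambda)\log(\lambda K)\sum_tt^{1+2\alpha/3}\cdot\frac Kt
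\le Cm^{1+\alpha}\lambda^9 .
\end{equation}
The bound on the cost of listing $X$ follows from this and Proposition~\ref{prop:chains}.

\emph{Step 2.} Let $f=\sum_kc_ke_k\in\cT_N^1$ and $\eta:=\max_X|f|$. We fix a scale $t$ and take $h$ from \eqref{eq:maxima}. Let $U$ be a set of at most
$t$ residues with $\sum_{u\in U}\rho_h(u)=\|\rho_h\|_{(t)}$, and write $\rho_h(u)=w_h(u,k_u)|c_{k_u}|$ for $u\in U$. By \eqref{eq:table},
\[
\rho_h(u)\le\bigl|Y_{h,q,0}[f](u,k_u)\bigr|+\sum_{l\ne k_u,\ l\equiv k_u\ (\mathrm{mod}\ q)}w_h(u,l)\,|c_l|
\]
for every $q\in\cQ_t$. We sum over $u\in U$ and average over $q$. The first terms contribute at most $\sqrt t\,\eta$, by
\eqref{eq:parseval} and the Cauchy--Schwarz inequality. The second terms contribute at most $\sqrt{t/K}\,\|c\|_1$, by \eqref{eq:collide} and
$\sum_uw_h(u,l)=1$. Hence,
\[
\frac{\|c\|_{(t)}}{\sqrt t}\le\frac1\gamma\Bigl(\eta+\frac{\|c\|_1}{\sqrt K}\Bigr)
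\]
for all scales. By \eqref{eq:weak}, we get $\|c\|_2\le2\gamma^{-1}\sqrt{\tau/K}\,\|c\|_1+\gamma^{-1}\sqrt\tau\,\eta$. In view of
\eqref{eq:K} and $\tau\le C\log(m\lambda)$, this implies \eqref{eq:main}.
\end{proof}

The usual argument now gives the $\ell_2/\ell_1$ bound for basis pursuit.

\begin{cor}\label{cor:bp}
Let $X=X(d,N,16m)$, let $f\in\cT_N^d$, and let $|y_x-f(x)|\le\eta$ for $x\in X$. If $f^\#$ minimizes $\|g\|_\cA$ among all
$g\in\cT_N^d$ with $\max_X|g(x)-y_x|\le\eta$, then
\[
\|f-f^\#\|_2\le\frac{\sigma_m(f)}{\sqrt m}+C\log^6(m\lambda)\,\eta .
\]
\end{cor}

\begin{proof}
We split $f^\#-f=v_1+v_2$, where $v_1$ contains the frequencies of the $m$ largest coefficients of $f$. From
$\|f^\#\|_\cA\le\|f\|_\cA$ we get $\|v_2\|_\cA\le\|v_1\|_\cA+2\sigma_m(f)$, and so
$\|f^\#-f\|_\cA\le2\sqrt m\,\|f^\#-f\|_2+2\sigma_m(f)$. We insert this into \eqref{eq:main} with $16m$ in place of $m$, and use
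$\max_X|f^\#-f|\le2\eta$.
\end{proof}

One more interpolation moves the points to any prescribed grid. This gives explicit rows of the discrete Fourier matrix.

\begin{cor}\label{cor:dft}
For $N\ge2$ and $1\le m\le N$, one can list with $Cm^{1+\alpha}\log^CN$ operations a set $\Omega\subset\Z_N$ with
$\#\Omega\le Cm^{1+\alpha}\log^9N$ such that
\[
\|c\|_2\le\frac{\|c\|_1}{\sqrt m}+C\log^6(N)\,\max_{j\in\Omega}\Bigl|\sum_{k\in\Z_N}c_k\,e(jk/N)\Bigr|\qquad\text{for all }c\in\C^{\Z_N}.
\]
In particular, the analogue of Corollary~\ref{cor:bp} holds on $\Z_N$.
\end{cor}

\begin{proof}
Let $F(j):=\sum_kc_ke(jk/N)$, and let $f$ be the piecewise linear function with $f(j/N)=F(j)$. By \eqref{eq:hat}, its Fourier
coefficients are $\psi(l/N)\,c_{l\bmod N}$. For $D\in\N$, let $f_0$ be the part of $f$ with $|l|\le DN$. Then
\[
\|f_0\|_2\ge\frac4{\pi^2}\|c\|_2,\qquad\|f_0\|_\cA\le\|c\|_1,\qquad
\|f-f_0\|_\infty\le\frac{2\|c\|_1}{\pi^2}\sum_{j\ge D}j^{-2}\le\frac{\|c\|_1}D .
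\]
Let $\Omega$ consist of the residues of $\lfloor Nx\rfloor$ and $\lfloor Nx\rfloor+1$ for $x\in X(1,DN,25m)$. Theorem~\ref{thm:points} gives
\[
\frac4{\pi^2}\|c\|_2\le\frac{\|c\|_1}{5\sqrt m}+C\log^6(DN)\Bigl(\max_\Omega|F|+\frac{\|c\|_1}D\Bigr).
\]
We take $D=C_1N$ with a constant $C_1$ so large that $C\log^6(DN)/D\le1/(5\sqrt N)$, and use $\pi^2<10$.
\end{proof}

\section{Fast deterministic recovery}\label{sec:fast}

The convex problem in Corollary~\ref{cor:bp} has $(2N+1)^d$ unknowns. We now show that the same points allow for a
recovery whose cost is comparable to their number.

\begin{thm}\label{thm:fast}
Let $0<\alpha\le1$ and $X=X(d,N,m)$. There are two deterministic algorithms whose input consists of numbers $B,\eta>0$ and data
$(y_x)_{x\in X}$, and whose output is some $g\in\cT_N^d$ with at most $m$ non-zero coefficients. Whenever $f\in\cT_N^d$ satisfies
$\|f\|_\cA\le B$ and $\max_X|y_x-f(x)|\le\eta$, the following holds.
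\begin{itemize}
\item[(i)] The first algorithm achieves
\[
\|f-g\|_\cA\le2\sigma_m(f)+C\lambda\sqrt m\;\eta .
\]
\item[(ii)] The second algorithm achieves $\|g\|_\cA\le B$ and
\[
\|f-g\|_2\le\frac{2B}{\sqrt m}+C\lambda\sqrt{\log2m}\;\eta .
\]
\end{itemize}
Both use at most $m^{1+\alpha}\Lambda$ operations, where
\[
\Lambda:=\lambda^C(\log\Gamma)^{C\log\log\lambda}\qquad\text{and}\qquad\Gamma:=m\lambda+B/\eta .
\]
\end{thm}

\begin{rem}\label{rem:cost}
If $B/\eta\le(m\lambda)^{C'}$, then $(\log\Gamma)^{C\log\log\lambda}\le\exp(C''(\log\log(m\lambda))^2)$. The cost is then
$\mathcal O_{\alpha,C'}(m^{1+2\alpha}\lambda^C)$.
\end{rem}

As before, we may assume that $d=1$. The constant in $\Lambda$ may change from line to line. We identify polynomials with their
coefficient vectors, and we call the $Y_{h,q,b}$ with $h\in\cH_t$, $q\in\cQ_t$, and $0\le b\le\lambda$ the tables \emph{of scale} $t$.
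By \eqref{eq:parseval} and \eqref{eq:count}, the data give us all tables of $f$, each with $\ell_2$-error at most $\eta$, at cost $m^{1+\alpha}\Lambda$.

\subsection{Two subroutines}

The first subroutine is used to subtract a known approximation. It is a variant of the non-equispaced fast Fourier transform based on Taylor
expansions, see \cite{AD}.

\begin{lem}\label{lem:eval}
Let $h$ be a chain of length $J$, let $g\in\cT_N^1$ have $m_0$ non-zero coefficients, and let $0<\delta\le1/2$. Then $Y_{h,q,b}[g]$ can be computed
with $\ell_2$-error at most $\delta\|g\|_\cA$ using $(m_0+M_hq)\log(2M_h)\,(C\log(J/\delta))^J$ operations.
\end{lem}

\begin{proof}
Let $g_v$ be the part of $g(\cdot+2^{-b})$ with frequencies congruent to $v$ modulo $q$. Column $v$ of the table is the normalized
discrete Fourier transform of $(I_hg_v(j/M_h))_j$. As $\sum_v\|g_v\|_\cA=\|g\|_\cA$, it is enough to compute these values with error $\delta\|g_v\|_\cA$.

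The value $I_hg_v(j/M_h)$ is a known convex combination of $2^{J-1}$ values $g_v(x_1)$. Here $x_J:=j/M_h$, and $x_i$ is the left or the right
neighbor of $x_{i+1}$ in $M_i^{-1}\Z$. We fix one of the $2^{J-1}$ patterns of left and right. For a frequency $k$, let $k_0:=k$ and
$k_i:=[k_{i-1}]_{M_i}$. Then $e(k_{i-1}x_i)=e(k_ix_i)$, and therefore
\[
e(kx_1)=e\Bigl(\frac{h(k)j}{M_h}\Bigr)\prod_{i=1}^{J-1}e(\theta_i\phi_i),\qquad\theta_i:=\frac{k_i}{M_i},\quad\phi_i:=M_i(x_i-x_{i+1}).
\]
The numbers $\theta_i\in[-1/2,1/2]$ depend only on $k$, and the numbers $\phi_i\in[-1,1]$ depend only on $j$. We replace each $e(\theta_i\phi_i)$
by the first $D$ terms of its Taylor series. The product changes by at most $(1+\pi^D/D!)^J-1$, which is at most $\delta$ for some $D\le C\log(J/\delta)$.
It becomes a sum of $D^{J-1}$ terms, each a function of $k$ times a function of $j$. For each term, the sum over $k$ is obtained for all $j$ at once. We
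add up the modified coefficients with equal $h(k)$ and apply one Fourier transform of length $M_h$.
\end{proof}

We apply the lemma only to polynomials with $\|g\|_\cA\le C\Gamma\eta$. So we can compute each table of $f-g$ with error at most $2\eta$,
at cost $(m_0+M_hq)\Lambda$. We put
\[
\zeta:=12\sqrt{\lambda+1}\;\eta .
\]
The second subroutine finds a part of the large coefficients of such a residual. It uses majorities and medians as in \cite{Iwen10,Iwen13}.

\begin{lem}\label{lem:probe}
Assume that we know the tables of scale $t$ of a coefficient vector $r$, each with $\ell_2$-error at most $2\eta$. Put
$E:=\sqrt t\,\bigl(6\|r\|_1/\sqrt K+\zeta\bigr)$. With $m^{1+\alpha}\Lambda$ operations, we can compute a coefficient vector $z$ whose support
$T$ has at most $t$ elements, such that
\begin{equation}\label{eq:probe}
\|z\|_1\ge\gamma\|r\|_{(t)}-E\qquad\text{and}\qquad\sum_{k\in T}|z_k-w_kr_k|\le E
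\end{equation}
for some numbers $w_k\in[\gamma,1]$.
\end{lem}

\begin{proof}
\emph{Step 1.} We fix $h\in\cH_t$ and $u\in\Z_{M_h}$. Let $a_k:=w_h(u,k)r_k$, let $\widetilde Y_{q,b}(v)$ be our approximation of
$Y_{h,q,b}[r](u,v)$, and let $\eta_q(u)$ be the maximal error of these numbers over $b$ and $v$. By \eqref{eq:table},
\[
\bigl|\widetilde Y_{q,b}(k)-a_k\,e(k2^{-b})\bigr|\le\Delta_q(k):=\eta_q(u)+\sum_{l\ne k,\ l\equiv k\ (\mathrm{mod}\ q)}|a_l|
\]
for all $b$. By \eqref{eq:collide}, every frequency $k$ satisfies
\[
\E_q\Delta_q(k)\le\delta_u:=\E_q\eta_q(u)+\sqrt{t/K}\,\|a\|_1 .
\]
Hence, $\Delta_q(k)\le3\delta_u$ for at least two thirds of the $q\in\cQ_t$. Let $\widetilde a_k$ be the median of the numbers
$\widetilde Y_{q,0}(k)$, $q\in\cQ_t$, taken separately for the real and the imaginary parts. Then
\begin{equation}\label{eq:median}
|\widetilde a_k-a_k|\le6\delta_u\qquad\text{for all }|k|\le N.
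\end{equation}
We also have $\sum_u\eta_q(u)^2\le(\lambda+1)(2\eta)^2$ and $\sum_uw_h(u,k)=1$. Therefore,
\begin{equation}\label{eq:sumdelta}
\sum_{u\in U}6\delta_u\le E\qquad\text{whenever }\#U\le t .
\end{equation}

\emph{Step 2.} For each $q\in\cQ_t$ and $v\in\Z_q$, we compute one candidate. We put $\nu_0:=0$. For $b=1,\dots,\lambda$, we put $\nu_b:=\nu_{b-1}$ if
$\widetilde Y_{q,b}(v)\,e(-\nu_{b-1}2^{-b})$ is closer to $\widetilde Y_{q,0}(v)$ than to $-\widetilde Y_{q,0}(v)$, and
$\nu_b:=\nu_{b-1}+2^{b-1}$ otherwise. The candidate is the frequency in $\{-N,\dots,N\}$ which is congruent to $\nu_\lambda$ modulo $2^\lambda$, if there is one.

Assume that $k\equiv v$ modulo $q$ and $\Delta_q(k)<|a_k|/2$. If $\nu_{b-1}\equiv k$ modulo $2^{b-1}$, then
$e(k2^{-b})=\pm e(\nu_{b-1}2^{-b})$, and the test finds the correct sign. By induction, the candidate is $k$.

We call $k$ \emph{popular} if $h(k)=u$ and $k$ is a candidate for more than half of the primes $q\in\cQ_t$. By Step~1, every $k$ with $h(k)=u$ and $|a_k|>6\delta_u$ is popular.
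There are at most $2\sum_qq/\#\cQ_t$ popular frequencies, so their medians involve at most $2\sum_qq$ numbers. Let $k_u$ be
a popular frequency with the largest $|\widetilde a_k|$, and put $s_u:=\widetilde a_{k_u}$. If there is none, put $s_u:=0$. By \eqref{eq:median},
\begin{equation}\label{eq:su}
|s_u|\ge\rho_h(u)-6\delta_u,
\end{equation}
where $\rho_h$ is defined as in Lemma~\ref{lem:seq} for the vector $r$.

\emph{Step 3.} The $k_u$ are distinct, since $h(k_u)=u$. We keep the (at most) $t$ non-zero numbers $s_u$ of largest modulus, and we let $z^h$ have the entries
$s_u$ at the positions $k_u$. The output $z$ is a vector $z^h$ with the largest $\ell_1$-norm. The first inequality in \eqref{eq:probe} follows from
\eqref{eq:su}, \eqref{eq:sumdelta}, and \eqref{eq:maxima}. The second one follows from \eqref{eq:median} and \eqref{eq:sumdelta}, with
$w_k:=w_h(h(k),k)$. Apart from sorting, we spend $\lambda^C$ operations per table entry, and so \eqref{eq:count} gives the cost.
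\end{proof}

\subsection{The algorithms}

The first algorithm is a matching pursuit in the spirit of \cite{BIR,CI}. The second one is a projected descent.

\begin{proof}[Proof of Theorem~\ref{thm:fast}(i)]
Let $c$ be the coefficient vector of $f$, and let $t$ be the scale with $m\le t<2m$. Put $R:=\lceil15/\gamma\rceil$ and $\xi:=\sqrt t\,\zeta$.
By \eqref{eq:K}, we have $6\sqrt{t/K}\le1/(4R)$.

\emph{Step 1.} We describe one phase. It starts with a vector $g_0$ with at most $m$ non-zero entries. Let $A:=\|c-g_0\|_1$. For
$i=0,\dots,R-1$, we apply Lemma~\ref{lem:probe} to $r_i:=c-g_i$, obtain $z_i$, and put $g_{i+1}:=g_i+z_i$. The corresponding errors satisfy
$E_i\le\|r_i\|_1/(4R)+\xi$. Since $0\le w_k\le1$, the second inequality in \eqref{eq:probe}, used twice, gives
\begin{equation}\label{eq:descent}
\|r_{i+1}\|_1\le\|r_i\|_1-\sum_{k\in T}w_k|(r_i)_k|+E_i\le\|r_i\|_1-\|z_i\|_1+2E_i .
\end{equation}
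So $A^*:=\max_{i\le R}\|r_i\|_1$ satisfies $A^*\le A+A^*/2+2R\xi$. It follows that $E_i\le E^*:=A/(2R)+2\xi$ for all $i$.

We choose an index $i$ with the smallest $\|z_i\|_1$. Summing \eqref{eq:descent}, we see that $\|z_i\|_1\le A/R+2E^*$. The first inequality in
\eqref{eq:probe} now gives
\[
\|r_i\|_{(m)}\le\frac1\gamma\Bigl(\frac AR+3E^*\Bigr)\le\frac A6+\frac{6\xi}\gamma .
\]
The result of the phase is the restriction $g'$ of $g_i$ to the set $V$ of its $m$ largest entries. Let $S$ be the corresponding set for $c$. We have
$\|(g_i)_V\|_1\ge\|(g_i)_S\|_1$, and hence $\|c_V\|_1\ge\|c_S\|_1-2\|r_i\|_{(m)}$. Therefore,
\[
\|c-g'\|_1=\|(r_i)_V\|_1+\|c\|_1-\|c_V\|_1\le\sigma_m(f)+3\|r_i\|_{(m)}\le\sigma_m(f)+\frac A2+\frac{18\xi}\gamma .
\]

\emph{Step 2.} We start with the zero vector and run $\lceil\log\Gamma\rceil$ phases. The final error is at most
$\eta+2\sigma_m(f)+36\xi/\gamma\le2\sigma_m(f)+C\lambda\sqrt m\,\eta$.

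In all phases, $A\le2B+36\xi/\gamma$. So all $g_i$ have norm at most $C\Gamma\eta$, and they have at most $m+Rt$ non-zero entries.
The number of tables of scale $t$ is at most $m^{\alpha/3}\Lambda$. By Lemmas~\ref{lem:eval} and~\ref{lem:probe} and by \eqref{eq:count},
each of the $R\lceil\log\Gamma\rceil$ steps costs $m^{1+\alpha}\Lambda$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(ii)]
Put $\delta:=12B/\sqrt K+\zeta$. We maintain a vector $a$ with $\|a\|_1\le B$, starting with $a=0$, and we write $r:=c-a$.

\emph{Step 1.} For each scale $t$, let $a^{(t)}$ consist of the entries of $a$ whose modulus exceeds $B/\sqrt{Kt}$. There are at most $\sqrt{Kt}$ of them, and
$\|a-a^{(t)}\|_{(t)}\le\sqrt t\,\delta$. We apply Lemma~\ref{lem:probe} to $c-a^{(t)}$. Since this vector has $\ell_1$-norm at most $2B$, we have $E\le\sqrt t\,\delta$.
For the output $z$, we put $Z_t:=\|z\|_1/\sqrt t$ and $v_t:=\sgn(z)/\sqrt t$, where $\sgn(0):=0$. Then $\|v_t\|_2\le1$.

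For $w\in[\gamma,1]$ and $x,y\in\C$ with $y\neq0$, we have $\re(x\,\overline{\sgn y})\ge|y|-|y-wx|/\gamma$. So \eqref{eq:probe} implies
\begin{equation}\label{eq:Z}
Z_t\ge\gamma\,\frac{\|r\|_{(t)}}{\sqrt t}-2\delta\qquad\text{and}\qquad\re\langle r,v_t\rangle\ge Z_t-\frac{2\delta}\gamma .
\end{equation}
Let $Z:=\max_tZ_t$, and let $v$ be the corresponding $v_t$. By \eqref{eq:weak} and \eqref{eq:Z},
\begin{equation}\label{eq:rZ}
\|r\|_2\le\sqrt\tau\,(Z+3\delta)/\gamma .
\end{equation}

\emph{Step 2.} If $Z>4\delta/\gamma$, we replace $a$ by the Euclidean projection of $a+Zv/2$ onto the $\ell_1$-ball of radius $B$, and we repeat Step~1.
The projection is a soft thresholding. It is found by sorting, it does not enlarge the support, and it does not increase the distance to $c$.
By \eqref{eq:Z}, we have $\re\langle r,v\rangle\ge Z/2$, and by \eqref{eq:rZ}, we have $\|r\|_2\le2\sqrt\tau Z/\gamma$. Hence, the new residual $r'$ satisfies
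\[
\|r'\|_2^2\le\|r\|_2^2-\frac{Z^2}4\le\Bigl(1-\frac{\gamma^2}{16\tau}\Bigr)\|r\|_2^2 .
\]
Initially $\|r\|_2\le B$, and before each update $\|r\|_2\ge Z/2\ge B/\sqrt K$. So there are at most $C\tau^2/\gamma^2$ updates.

If $Z\le4\delta/\gamma$, we stop. Then \eqref{eq:rZ} and \eqref{eq:K} give
\[
\|r\|_2\le\frac{7\sqrt\tau\,\delta}{\gamma^2}\le\frac B{\sqrt m}+C\lambda\sqrt{\log2m}\;\eta .
\]
The output $g$ consists of the $m$ largest entries of $a$. It satisfies $\|a-g\|_2\le\|a\|_1/\sqrt m\le B/\sqrt m$, which proves the error bound.

\emph{Step 3.} The vector $a$ has at most $CK\tau^2/\gamma^2$ non-zero entries. There are at most $Ct^{\alpha/3}\lambda^C\sqrt{K/t}$ tables of scale $t$,
and $a^{(t)}$ has at most $\sqrt{Kt}$ non-zero entries. The product of these two bounds is at most $m^{1+\alpha}\Lambda$. By Lemmas~\ref{lem:eval}
and~\ref{lem:probe} and by \eqref{eq:count}, each pass through Step~1 costs $m^{1+\alpha}\Lambda$ operations.
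\end{proof}

\begin{rem}
If a bound $\sigma\ge\sigma_m(f)$ is known, we can apply (ii) to the residual of (i). This gives the $L_2$-error
$4\sigma/\sqrt m+C\lambda\sqrt{\log2m}\,\eta$ with $2m$ terms. The output of (i) then has to be subtracted from the tables of all scales,
which costs $m^{3/2+\alpha}\Lambda$ operations by Lemma~\ref{lem:eval}.
\end{rem}

A Gaussian filter, as in \cite{MZIC}, turns (i) into a deterministic sparse Fourier transform of any length.

\begin{cor}\label{cor:sfft}
Let $1\le m\le N$ and $B>0$, let $2^{-N}B\le\eta\le B$, and let $\Lambda$ be as in Theorem~\ref{thm:fast} with $d=1$. There is a deterministic algorithm
which, for every $c\in\C^{\Z_N}$ with $\|c\|_1\le B$, reads the numbers $F(j)=\sum_kc_ke(jk/N)$ for $j$ in a set independent of $c$, and returns the non-zero entries of a vector $\widetilde c$ with
\[
\|c-\widetilde c\|_1\le5\sigma_m(c)+\eta .
\]
It uses at most $m^{1+\alpha}\Lambda$ values and operations.
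\end{cor}

\begin{proof}
The function $f(x):=\sum_{j\in\Z}F(j)\exp(-\pi(Nx-j)^2)$ has the Fourier coefficients $c_{l\bmod N}\exp(-\pi l^2/N^2)$. Let
$D:=\lceil C_1\log\Gamma\rceil$, and let $f_0$ be the part of $f$ with $|l|\le DN$. The terms of the sum with $|Nx-j|\le D$ give $f_0(x)$ with an error of at most
$\eta':=CB2^{-D}$. Since $\sum_{j\in\Z}\exp(-\pi(\theta+j)^2)\le1.1$ for all real $\theta$, we have $\|f_0\|_\cA\le1.1B$ and
$\sigma_{(2D+1)m}(f_0)\le1.1\,\sigma_m(c)$.

We apply Theorem~\ref{thm:fast}(i) to $f_0$ with the parameters $DN$, $(2D+1)m$, and $\eta'$. We keep the resulting coefficients with
$-N/2<l\le N/2$ and multiply them by $\exp(\pi l^2/N^2)\le2.2$. The error is at most $4.84\,\sigma_m(c)+C(\lambda+\log D)\sqrt{Dm}\,\eta'$,
and the last term is at most $\eta$ if $C_1$ is large. The assumption on $\eta$ gives $\log D\le C\lambda$, so the cost is as claimed.
\end{proof}

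\section{Approximation of Barron functions by ANNs}\label{sec:ANN}

Following \cite{SUV}, we denote by $\Upsilon_d^{W,L}$ the set of functions on $\R^d$ which are computed by a feed-forward ReLU network with $L$ hidden
layers of width $W$. Functions from $\BB^s([0,1]^d)$ are real-valued in this section.

We use the explicit construction of \cite[Theorem~III.8]{EPGB}. For $D\ge1$ and $0<\delta<1/2$, it gives a network of width at most $9$ and depth at most
$C(\log^2(1/\delta)+\log D)$ which approximates $\cos(2\pi y)$ on $[-D,D]$ with uniform error $\delta$. Here $C$ is an absolute constant.
Let $g\in\cT_N^d$ have $m$ non-zero coefficients. Then $\re g$ is a linear combination of the $2m$ functions $\cos(2\pi k\cdot x)$ and
$\cos(2\pi(k\cdot x-1/4))$. We therefore obtain $\cN\in\Upsilon_d^{W,L}$ with
\begin{equation}\label{eq:net}
W=18m,\qquad L\le C\bigl(\log^2(1/\delta)+\log(dN)\bigr),\qquad\|\re g-\cN\|_\infty\le2\delta\|g\|_\cA
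\end{equation}
on $[0,1]^d$. Its non-zero weights can be listed with $\mathcal O(m(d+L))$ operations, once the network for the cosine is written down.

\begin{thm}\label{thm:Barron}
Let $s>0$ and $0<\alpha\le1$. There are deterministic algorithms which first list a set of points, independent of $f$, and then compute
an ANN $\cN_f\in\Upsilon_d^{W,L}$ from the values of $f$ at these points. The following holds for all $f$ in the unit ball of $\BB^s([0,1]^d)$.
\begin{itemize}
\item[(i)] Let $2\le p<\infty$. There is a constant $C=C(s,p,\alpha)$ such that, for all $d\in\N$ and $0<\eps<1$, we achieve
\[
\|f-\cN_f\|_p\le\eps
\]
with $Cd^{10}\eps^{-p-\alpha}$ function values and $Cd^C\eps^{-p-\alpha}$ operations in total. Here, $W\le C\eps^{-p}$ and
$L\le C(\log^2(2/\eps)+\log d)$.
\item[(ii)] Let $d\in\N$. There is a constant $C=C(s,d,\alpha)$ such that, for all $n\in\N$, we achieve
\[
\|f-\cN_f\|_p\le C\,n^{-1/p-s/d+\alpha}\qquad\text{for all }2\le p\le\infty
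\]
with at most $n$ function values and $Cn$ operations in total. Here, $W\le Cn$ and $L\le C\log^2(2n)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $f_N$ be the Fourier sum of $f$ over $\|k\|_\infty\le N$. Then $\|f_N\|_\cA\le1$ and
\[
\|f-f_N\|_\infty\le\|f-f_N\|_\cA\le(N+1)^{-s}.
\]
Given $0<\eta\le1$, we choose $N:=\lceil\eta^{-1/s}\rceil$. The values of $f$ are then data for $f_N$ with error $\eta$. We use Theorems~\ref{thm:points}
and~\ref{thm:fast} with $\alpha$ replaced by a small number $\beta>0$.

\emph{Step 1.} To prove (i), let $m:=\lceil(8/\eps)^p\rceil$ and $\eta:=(C_1dm)^{-2}$. Then $\lambda\le Cd\log(C_1dm)$. If the constant $C_1$ is large enough,
Theorem~\ref{thm:fast}(ii) with $B=1$ gives a polynomial $g$ with at most $m$ terms such that
\[
\|g\|_\cA\le1,\qquad\|f-g\|_2\le4/\sqrt m,\qquad\|f-g\|_\infty\le2 .
\]
Hence, $\|f-g\|_p\le\|f-g\|_2^{2/p}\|f-g\|_\infty^{1-2/p}\le4m^{-1/p}\le\eps/2$. We conclude by \eqref{eq:net} with $\delta=\eps/4$.
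We have used $Cm^{1+\beta}\lambda^9\le Cd^{10}m^{1+2\beta}$ points. Since $1/\eta\le(m\lambda)^C$, Remark~\ref{rem:cost} bounds the cost by
$Cd^Cm^{1+3\beta}$. We take $\beta=\alpha/(3p)$.

\emph{Step 2.} To prove (ii), we may assume that $n$ is large. Let $m:=\lfloor n^{1-3\beta}\rfloor$ and $\eta:=m^{-s/d-1}$, so that $\lambda\le C\log m$.
Then $X=X(d,N,m)$ has at most $n$ points. By Remark~\ref{rem:cost}, each call of Theorem~\ref{thm:fast} below costs at most $Cn$ operations.

Let $R$ be the largest integer with $(2R+1)^d\le m$. Then $R\le N$ and
\[
\sigma_m(f_N)\le\|f_N-f_R\|_\cA\le Cm^{-s/d}.
\]
Theorem~\ref{thm:fast}(i) gives $g_0$ with $\|f_N-g_0\|_\cA\le Cm^{-s/d}$. The part $g_1$ of $g_0$ with $\|k\|_\infty\le R$ satisfies
\[
\|f_N-g_1\|_\cA\le\|f_N-g_0\|_\cA+\|f_N-f_R\|_\cA\le Cm^{-s/d}=:B .
\]

We evaluate $g_1$ on $X$ with error $\eta$. For this, we write $x=(j+\phi)/(2R+1)$ with $j\in\Z^d$ and $\phi\in[0,1)^d$, and we expand the $d$ factors
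$e(k_i\phi_i/(2R+1))$ of $e_k(x)$ as in the proof of Lemma~\ref{lem:eval}. This leads to $C\log^dm$ Fourier transforms on $\Z_{2R+1}^d$, and the cost is at most
$C(m+\#X)\log^{d+1}m\le Cn$.

We now have data for $f_N-g_1$ with error $2\eta$. Theorem~\ref{thm:fast}(ii) gives $g_2$ with $\|g_2\|_\cA\le B$ such that $g:=g_1+g_2$ satisfies
\[
\|f-g\|_2\le Cm^{-1/2-s/d}\qquad\text{and}\qquad\|f-g\|_\infty\le2B+\eta\le Cm^{-s/d}.
\]
Hence, $\|f-g\|_p\le Cm^{-1/p-s/d}$. The polynomial $g$ has at most $2m$ terms. We conclude by \eqref{eq:net} with $\delta=\eta$, where we take $\beta$ with
$3\beta(1+s/d)\le\alpha$.
\end{proof}

\begin{rem}
The exponents are optimal up to $\alpha$, by a standard argument, cf.\ \cite{V}. Given $n$ points, we divide the cube into $\nu^d$ congruent cubes, where
$\nu:=\lfloor n^{1/d}\rfloor+1$. One of them has no point in its interior. A rescaled smooth bump supported there has $\BB^s$-norm at most $C\nu^s$ and
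$L_p$-norm $c\nu^{-d/p}$. So every method based on these points has a worst-case error of at least $c\,n^{-1/p-s/d}$, with $c>0$ independent of $n$.
This matches (ii). Since $d$ is arbitrary, it also shows that the exponent $p+\alpha$ in (i) cannot be replaced by any number smaller than $p$.
\end{rem}

\section{Discussion}\label{sec:discussion}

\subsection{Sparse recovery}

If arbitrary linear measurements are allowed, several explicit constructions go beyond the quadratic bottleneck.
Bourgain, Dilworth, Ford, Konyagin, and Kutzarova \cite{BDFKK} obtained the restricted isometry property of order $m$ with $m^{2-\eps_0}$ rows, for a
tiny $\eps_0>0$. K\"ummerle and Mixon \cite{KM} recently reached $m^{3/2+o(1)}$ rows. Expander graphs give $m^{1+\alpha}$ rows, up to logarithmic factors, with an
error bound in $\ell_1$, see \cite{BGIKS}. They were combined with incoherent matrices in \cite{GLR} to construct almost Euclidean subspaces of $\ell_1^N$.
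None of these measurements are values of trigonometric polynomials. Also, a bound in $\ell_1$ does not by itself give the rate $n^{-1/2}$ for Barron functions.
We are not aware of an earlier explicit construction with $m^{1+\alpha}\log^{\mathcal O(1)}N$ rows and the $\ell_2/\ell_1$ bound of Corollaries~\ref{cor:bp} and~\ref{cor:dft},
even for general measurements.

For function values, Prony's method recovers exactly sparse polynomials from $2m$ samples, but it is not stable. The stable deterministic methods of
\cite{Iwen10,Iwen13,LN,MZIC} use at least of the order of $m^2$ samples and operations. The closest earlier result is that of Cheraghchi and Indyk \cite{CI}. It is the
analogue of Theorem~\ref{thm:fast}(i) on the group $\Z_2^\lambda$. It uses condensers which are linear over $\Z_2$, and hence the many subgroups of $\Z_2^\lambda$.
A cyclic group of prime order has no non-trivial proper subgroup. Proposition~\ref{prop:chains} and Lemma~\ref{lem:table} take the place of these condensers.

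We stress that \eqref{eq:main} is a one-sided inequality. It is sufficient for recovery, but we do not prove the restricted isometry property. We also
leave open whether $m^\alpha$ can be replaced by a power of $\log m$.

\subsection{Barron classes}

The sampling numbers of Barron classes and weighted Wiener spaces have been studied by means of random points in
\cite{V,JUV,K24,SUV,ABG,Moe}. Theorem~\ref{thm:Barron} shows that, for the periodic Barron classes, neither randomness nor large-scale optimization is needed to attain the
optimal exponent. In particular, it gives a constructive bound on the NN-sampling numbers of \cite[Section~5]{SUV} for all $s>0$ and all $d$.
The width $\mathcal O(\eps^{-2})$ in Theorem~\ref{thm:Barron}(i) for $p=2$ is the one from Barron's theorem \cite{Barron}, with a constant independent of $d$.
The cost of \emph{finding} the network has the same exponent, up to $\alpha$.

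Random points remain better in the lower-order terms. The bound of \cite{SUV} is linear in $d$ and has a logarithmic factor in place of $\eps^{-\alpha}$, and for $s<1$
the depth there is $\mathcal O(\log(1/\eps))$. We have not optimized the powers of $d$ and $\lambda$, and our constants are far too large for practical use.
It would be interesting to find explicit points whose number is almost linear in both $d$ and $\eps^{-2}$, and to treat the non-periodic Barron classes with a polynomial dependence on $d$.

\begin{thebibliography}{99}

\bibitem{ABG} B. Adcock, S. Brugiapaglia, and A. Gupta. The devil in the (de)tails: an improved recovery guarantee for sparse approximation (2026), arXiv:2606.26459.

\bibitem{AD} C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform, \emph{SIAM J. Sci. Comput.} 17 (1996), 913--919.

\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

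\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. 46th Allerton Conference} (2008), 798--805.

\bibitem{BIR} R. Berinde, P. Indyk, and M. Ru\v zi\'c. Practical near-optimal sparse recovery in the $L_1$ norm, \emph{Proc. 46th Allerton Conference} (2008), 198--205.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova. Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011), 145--185.

\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent (2026), arXiv:2609.22568.

\bibitem{CT} E. J. Cand\`es and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies?, \emph{IEEE Trans. Inform. Theory} 52 (2006), 5406--5425.

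\bibitem{CI} M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh--Hadamard transform, \emph{ACM Trans. Algorithms} 13(3) (2017), Article 34.

\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs, and H. B\"olcskei. Deep neural network approximation theory, \emph{IEEE Trans. Inform. Theory} 67 (2021), 2581--2623.

\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, New York (2013).

\bibitem{GSTV} A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing, \emph{Proc. 39th STOC} (2007), 237--246.

\bibitem{GLR} V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes, \emph{Combinatorica} 30 (2010), 47--68.

\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices, \emph{Proc. 27th SODA} (2016), 288--297.

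\bibitem{Iwen10} M. A. Iwen. Combinatorial sublinear-time Fourier algorithms, \emph{Found. Comput. Math.} 10 (2010), 303--338.

\bibitem{Iwen13} M. A. Iwen. Improved approximation guarantees for sublinear-time Fourier algorithms, \emph{Appl. Comput. Harmon. Anal.} 34 (2013), 57--82.

\bibitem{JUV} T. Jahn, T. Ullrich, and F. Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization, \emph{J. Complexity} 79 (2023), 101786.

\bibitem{K24} D. Krieg. Tractability of sampling recovery on unweighted function classes, \emph{Proc. Amer. Math. Soc. Ser. B} 11 (2024), 115--125.

\bibitem{KM} C. K\"ummerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$ (2026), arXiv:2611.14475.

\bibitem{LN} Y. Li and V. Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee, \emph{Proc. 47th ICALP} (2020).

\bibitem{MZIC} S. Merhi, R. Zhang, M. A. Iwen, and A. Christlieb. A new class of fully discrete sparse Fourier transforms: faster stable implementations with guarantees, \emph{J. Fourier Anal. Appl.} 25 (2019), 751--784.

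\bibitem{Moe} M. Moeller. Gelfand and sampling numbers of weighted Wiener spaces (2026), arXiv:2611.12558.

\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness, \emph{J. Comput. System Sci.} 49 (1994), 149--167.

\bibitem{RRV} R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors, \emph{J. Comput. System Sci.} 65 (2002), 97--128.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.

\bibitem{SUV} C. Schneider, M. Ullrich, and J. Vyb\'\i ral. Nonlocal techniques for the analysis of deep ReLU neural network approximations (2025), arXiv:2504.04847.

\bibitem{TUZ} A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors, \emph{Combinatorica} 27 (2007), 213--240.

\bibitem{Tre} L. Trevisan. Extractors and pseudorandom generators, \emph{J. ACM} 48 (2001), 860--879.

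\bibitem{V} F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space (2022), arXiv:2208.07605.

\end{thebibliography}

\end{document}
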